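# CROSS-VALIDATED NONLINEAR SMOOTHERS: CONSISTENCY AND EXACT RATES UNDER A MAXIMUM-NORM CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Leave-one-out cross-validation is used to choose among $M$ smoothers on an arbitrary fixed design. The loss is the mean squared error of the leave-one-out fit. Suppose that each fit is $\Lambda$-Lipschitz in the responses for the maximum norm. This holds with $\Lambda=1$ for every order-preserving, shift-equivariant method, including nearest neighbor medians in any metric and total variation denoising on any graph. For independent errors with bounded Stein kernel, such as normal errors, we prove an oracle inequality with remainder of order $(\Lambda\log M/n)^{2/3}$ when this quantity is small. We show that cross-validation can lose this much. For i.i.d. centered errors with finite variance, it matches the best member of every order-preserving, shift-equivariant family with $\log M=o(n)$ if and only if the support of the errors is an interval.

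## 1. Introduction

Let $\mathbf x_1,\dots,\mathbf x_n$ be fixed points of an arbitrary set, at which we observe

$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The errors are independent with mean zero, and nothing is assumed about $f$. Write $\mathbf y,\mathbf f,\varepsilon$ for the corresponding vectors, $\|\cdot\|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Many estimates of $\mathbf f$ are nonlinear in $\mathbf y$. Examples are nearest neighbor medians and quantiles (Stone, 1977), isotonic regression, and total variation denoising (Rudin, Osher and Fatemi, 1992). Each requires choices, such as a number of neighbors, a metric, a graph or a penalty, and these are ordinarily made by cross-validation (Stone, 1974). We ask what property of a smoother makes this practice safe.

Call a Borel map $g:R^n\to R^n$ a *deleted rule* if, for each $i$, its $i$th coordinate $g_i(\mathbf y)$ does not depend on $y_i$. Any smoother yields one, by letting $g_i$ be its prediction at $\mathbf x_i$ from the other observations. Let $\{g_h:h\in H\}$ be a family of $M\ge2$ deleted rules, which may depend on the design. Put

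$$CV(h)=n^{-1}\|\mathbf y-g_h(\mathbf y)\|^2,\qquad L(h)=n^{-1}\|\mathbf f-g_h(\mathbf y)\|^2, \tag{1.2}$$

and let $h^*$ minimize $CV$. We study the estimate $g_{h^*}(\mathbf y)$. It is the analogue of the estimate considered in Remark 1 of Li (1984), and it is the output of self-supervised image denoising (Batson and Royer, 2019).

For linear rules much is known. Li (1984) proved consistency for nearest neighbor averages on regular designs, and Li (1987) obtained asymptotic optimality. Finite sample bounds for these averages are in Györfi, Kohler, Krzyżak and Walk (2002, Chapter 8) and Azadkia (2019). Nonlinear estimates have mostly been treated in special classes. Leung (2005) considered robust kernel smoothers, and Chaudhuri and Chatterjee (2023) analyzed a $K$-fold scheme for trend filtering and related methods.

The general theory rests on stability (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002; Bousquet, Klochkov and Zhivotovskiy, 2020; see Lei, 2025). Its exponential bounds typically require each observation to have little influence. A median, however, can be moved a fixed distance by any one of half of its arguments. Closest to our setting are Avelin and Viitasaari (2022), who combine gradient bounds with a logarithmic Sobolev inequality, and the variance identity of Bellec and Zhang (2021). For normal errors and bounded $\Lambda$ in (C.1) below, that identity and Chebyshev's inequality handle $M=o(n)$ candidates. This falls short even of the $n$ choices of the number of neighbors.

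Of the structure of a nearest neighbor average we keep one consequence of its weights being nonnegative and summing to one.

**(C.1)** For some $\Lambda\ge1$, every rule satisfies $|g(\mathbf y)-g(\mathbf y')|_\infty\le\Lambda|\mathbf y-\mathbf y'|_\infty$ for all $\mathbf y,\mathbf y'$.

Call a deleted rule *averaging* if each $g_i$ is nondecreasing in every response and $g(\mathbf y+a\mathbf 1)=g(\mathbf y)+a\mathbf 1$ for all real $a$. Averaging rules satisfy (C.1) with $\Lambda=1$, because $\mathbf y\le\mathbf y'+|\mathbf y-\mathbf y'|_\infty\mathbf 1$ (Crandall and Tartar, 1980). For rates we need a bounded Stein kernel (Stein, 1986):

**(C.2)** Each $\varepsilon_i$ has a density $p_i$ with $\int_x^\infty zp_i(z)\,dz\le\sigma^2p_i(x)$ for almost all $x$.

Throughout, $C$ and $c$ are positive absolute constants whose values may change. Our main result is that under (C.1) and (C.2), with probability at least $1-5e^{-t}$,

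$$L(h^*)\le(1+\delta)\min_hL(h)+\frac{C\sigma^2}{\delta}\Big\{\frac{\Lambda(t+\log M)}{n}\Big\}^{2/3}, \tag{1.3}$$

whenever $t\ge1$ and $\{\Lambda(t+\log M)/n\}^{1/3}\le\delta\le1$. Thus $\Lambda\log M=o(n)$ suffices for cross-validation to match the best rule, whatever the design and its dimension. We also show that the remainder has the right order, and we determine which i.i.d. error laws with finite variance permit consistency. The work is divided into five statements.

**(S.1)** Assume (C.2). Let $u$ be a deleted rule satisfying (C.1). Let $t\ge1$, $\eta=(\Lambda t/n)^{1/3}$ and $\min(\eta,1)\le\delta\le1$. With probability at least $1-5e^{-t}$,
$$|\langle\varepsilon,u(\varepsilon)\rangle|\le(\delta/6)\|u(\varepsilon)\|^2+C\sigma^2(n\eta^2+t)/\delta .$$

**(S.2)** Assume (C.2) and $|\mathbf f|_\infty\le B$. Let $g$ be any deleted rule with values in $[-B,B]^n$, and put
$$\omega_g(r)=\sup\{n^{-1/2}\|g(\mathbf y')-g(\mathbf y)\|:|\mathbf y'-\mathbf y|_\infty<r\}.$$
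For $r>0$ and $1\le t\le n$, with probability at least $1-3e^{-t}$,
$$n^{-1}|\langle\varepsilon,g(\mathbf y)-\mathbf f\rangle|\le5\sigma\omega_g(r)+2B\{r+\sigma^2t/(nr)\}.$$

**(S.3)** Let the errors be i.i.d. from a fixed law with finite positive variance whose support is an interval. Assume (C.1) with $\Lambda$ fixed, and $\log M=o(n)$. For each $\delta>0$, with probability tending to one,
$$n^{-1}|\langle\varepsilon,g_h(\mathbf y)-\mathbf f\rangle|\le\delta\{L(h)+1\}\quad\text{for all }h.$$

**(S.4)** Let $\mathbf f=0$ and let the errors be standard normal. There is an absolute $c_0>0$ with the following property. If $\Lambda\ge1$, $m$ is a positive integer and $\Lambda m\le c_0n$, then some family of $2^m$ rules satisfying (C.1) has
$$E\min_hL(h)\le2/n,\qquad P\{L(h^*)\ge c(\Lambda m/n)^{2/3}\}\ge c .$$
For $\Lambda=1$ the rules can be taken to be averaging.

**(S.5)** Let $\mathbf f=0$ and let the errors be i.i.d. from a fixed law with finite variance whose support is not an interval. There are families of at most $n^2$ averaging rules, and a number $b>0$, such that $\min_hL(h)\to0$ in probability but $P\{L(h^*)\ge b\}\to1$.

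To use the first three, put $u_h(\mathbf z)=g_h(\mathbf f+\mathbf z)-\mathbf f$ and $\Delta(h)=n^{-1}\langle\varepsilon,u_h(\varepsilon)\rangle$. Then

$$CV(h)=n^{-1}\|\varepsilon\|^2+L(h)-2\Delta(h), \tag{1.4}$$

and therefore

$$L(h^*)\le L(h)+2|\Delta(h^*)|+2|\Delta(h)|\quad\text{for all }h. \tag{1.5}$$

Apply (S.1) to each $u_h$, with $t+\log M$ in place of $t$. The term $t$ in (S.1) is at most $n\eta^2$ when $\eta\le1$, and $(1+\delta/3)/(1-\delta/3)\le1+\delta$. Hence (1.5) gives (1.3).

Condition (C.2) holds for centered normal laws with variance at most $\sigma^2$, and for mixtures of them. With a suitable $\sigma$, it holds for a centered density lying between two positive multiples of a centered normal density. It also holds for a centered density supported on a bounded interval and bounded away from zero there. The errors may have different laws. By (S.5), some condition of this kind is unavoidable, although Li (1984) needed only moments in the linear case.

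## 2. Consistency and rates

The proofs rest on the next lemma, which requires no continuity of the rule. A deleted rule may happen to be strongly correlated with the errors. The lemma says that it is very unlikely to be so throughout a small cube around them.

**LEMMA 2.1.** *Assume* (C.2). *Let $v$ be a deleted rule with values in $[-a,a]^n$, and let $F(\mathbf z)=\langle\mathbf z,v(\mathbf z)\rangle$. For $x,r>0$,*
$$P\{F(\mathbf z)\ge x\text{ for all }\mathbf z\text{ with }|\mathbf z-\varepsilon|_\infty<r\}\le\exp\{-xr/(\sigma^2a)\}.$$

Applying it to $v$ and $-v$ shows that, with probability at least $1-2e^{-t}$,

$$|F(\varepsilon)|\le\sigma^2at/r+\sup_{|\mathbf z-\varepsilon|_\infty<r}|F(\mathbf z)-F(\varepsilon)|. \tag{2.1}$$

We also need a standard bound on the largest errors.

**LEMMA 2.2.** *Assume* (C.2). *With probability at least $1-e^{-t}$, every $S\subset\{1,\dots,n\}$ satisfies*
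$$\sum_{i\in S}\varepsilon_i^2\le4\sigma^2\{4(n\,\#S)^{1/2}+t\}.$$

All lemmas are proved in the Appendix.

**PROOF OF (S.1).** By scaling we may take $\sigma=1$. We work on the event of Lemma 2.2, and write $\|u\|$ for $\|u(\varepsilon)\|$. If $\eta>1$, then $\delta=1$ and
$$|\langle\varepsilon,u(\varepsilon)\rangle|\le\|u\|^2/6+3\|\varepsilon\|^2/2\le\|u\|^2/6+C(n+t),$$
which suffices.

Suppose $\eta\le1$. We split $u$ according to the size of its coordinates, and use a different cube for each piece. Put
$$R=\eta+n^{-1/2}\|u\|,\qquad a_j=2^j\eta,$$
and let $J$ be the largest integer with $2^J\le\eta^{-3}$. Let $[\,\cdot\,]_a$ denote coordinatewise truncation to $[-a,a]$, and define
$$v^0=[u]_{a_0},\qquad v^j=[u]_{a_j}-[u]_{a_{j-1}}\quad(1\le j\le J).$$
Each $v^j$ is a deleted rule that is bounded by $a_j$ and satisfies (C.1).

Let $S_0=\{1,\dots,n\}$, and let $S_j=\{i:|u_i(\varepsilon)|>a_j/4\}$ for $j\ge1$. Then

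$$\#S_j\le16nR^2/a_j^2,\qquad \sum_{j=0}^Ja_j^2\,\#S_j\le22nR^2. \tag{2.2}$$

The second bound follows by summing a geometric series for each $i$. For $j\le J$ we have $t\le n\eta^3\le n2^{-j}\le nR/a_j$. Lemma 2.2, the Cauchy–Schwarz inequality and $R\ge\eta$ therefore give

$$\sum_{i\in S_j}\varepsilon_i^2\le\frac{CnR}{a_j},\qquad a_j\sum_{i\in S_j}|\varepsilon_i|\le\frac{CnR^{3/2}}{a_j^{1/2}}\le\frac{CnR^2}{2^{j/2}\eta}. \tag{2.3}$$

Take
$$\lambda_j=c_1\delta\eta(j+1)^3,\qquad r_j=\lambda_ja_j/\Lambda,$$
where $c_1$ is a small absolute constant to be chosen. These numbers are not random. Since $\eta(J+1)^3\le C$, we have $\lambda_j\le Cc_1\delta\le1/4$ for $j\le J$.

Let $F_j(\mathbf z)=\langle\mathbf z,v^j(\mathbf z)\rangle$, and suppose $|\mathbf z-\varepsilon|_\infty<r_j$. If $i\notin S_j$, then $|u_i(\mathbf z)|\le a_j/2$ by (C.1), so $v^j_i$ vanishes at both $\mathbf z$ and $\varepsilon$. Hence
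$$
\begin{aligned}
|F_j(\mathbf z)-F_j(\varepsilon)|&\le\sum_{i\in S_j}\big\{|\varepsilon_i|\,|v_i^j(\mathbf z)-v_i^j(\varepsilon)|+|z_i-\varepsilon_i|\,|v^j_i(\mathbf z)|\big\}\\
&\le\lambda_j\Big\{a_j\sum_{i\in S_j}|\varepsilon_i|+a_j^2\,\#S_j\Big\}.
\end{aligned}
$$

Apply (2.1) to $v^j$, with radius $r_j$ and with $t+j$ in place of $t$. Its first term is $\Lambda(t+j)/\lambda_j\le n\eta^2/\{c_1\delta(j+1)^2\}$. The exceptional probabilities, including that of Lemma 2.2, add up to less than $5e^{-t}$. Outside the exceptional events, (2.2) and (2.3) yield

$$\sum_{j=0}^J|F_j(\varepsilon)|\le\frac{Cn\eta^2}{c_1\delta}+Cc_1\delta nR^2. \tag{2.4}$$

The remaining vector $u(\varepsilon)-[u(\varepsilon)]_{a_J}$ is supported in $S_J$ and has norm at most $n^{1/2}R$. Since $a_J>\eta^{-2}/2$, (2.3) bounds the absolute value of its inner product with $\varepsilon$ by

$$Cn\eta R^{3/2}\le Cn\Big\{c_1\delta R^2+\frac{\eta^4}{(c_1\delta)^3}\Big\}\le Cn\Big\{c_1\delta R^2+\frac{\eta^2}{c_1^3\delta}\Big\}. \tag{2.5}$$

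Here we used Young's inequality and then $\delta\ge\eta$. Add (2.4) and (2.5), use $nR^2\le2n\eta^2+2\|u\|^2$, and choose $c_1$ so that the coefficient of $\|u\|^2$ is at most $\delta/6$. □

**PROOF OF (S.2).** Apply (2.1) to $v(\mathbf z)=g(\mathbf f+\mathbf z)-\mathbf f$, with $a=2B$. For $|\mathbf z-\varepsilon|_\infty<r$,
$$|F(\mathbf z)-F(\varepsilon)|\le|\langle\mathbf z-\varepsilon,v(\mathbf z)\rangle|+|\langle\varepsilon,v(\mathbf z)-v(\varepsilon)\rangle|\le2Bnr+n^{1/2}\|\varepsilon\|\,\omega_g(r).$$
By Lemma 2.2, $\|\varepsilon\|^2\le20\sigma^2n$ with probability at least $1-e^{-t}$. □

**PROOF OF (S.3).** We condition on the large errors, and move the others slightly so that they satisfy (C.2). Fix $0<\gamma<1$. Choose $K\ge2$ so large that $E\varepsilon_1^21\{|\varepsilon_1|\ge K\}<\gamma^2$ and $\mu=E(\varepsilon_1\mid|\varepsilon_1|<K)$ satisfies $|\mu|<\gamma$. Let $O=\{i:|\varepsilon_i|\ge K\}$. With $U_i$ independent of the errors and i.i.d. uniform on $[-1,1]$, define
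$$\varepsilon_i'=\varepsilon_i\quad(i\in O),\qquad\varepsilon'_i=\varepsilon_i-\mu+\gamma U_i\quad(i\notin O).$$
Then $|\varepsilon'-\varepsilon|_\infty\le2\gamma$.

Condition on $O$ and on the errors indexed by $O$. The other $\varepsilon_i'$ are i.i.d. copies of $\xi+\gamma U$, where $\xi$ has mean zero and its support is a compact interval $[\alpha,\beta]$. Their density is $p(x)=P\{|\xi-x|<\gamma\}/(2\gamma)$, and
$$\int_x^\infty zp(z)\,dz\le(K+2)\min\big(P\{\xi+\gamma U>x\},\,P\{\xi+\gamma U<x\}\big).$$
On $[\alpha,\beta]$ the function $p$ is positive and lower semicontinuous, so it is bounded away from zero. For $x>\beta$,
$$P\{\xi+\gamma U>x\}\le P\{\xi>x-\gamma\}=2\gamma p(x),$$
and the case $x<\alpha$ is symmetric. Thus (C.2) holds, with a $\sigma$ that does not depend on $n$.

With probability tending to one, $\#O\le n/2$. Apply (S.1) conditionally to the coordinates outside $O$, with $\delta=\gamma$ and $t=\log M+n^{1/2}$. With probability tending to one, uniformly in $h$,

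$$\Big|\sum_{i\notin O}\varepsilon_i'u_{h,i}(\varepsilon')\Big|\le\gamma\|u_h(\varepsilon')\|^2+o(n). \tag{2.6}$$

The difference between $n\Delta(h)$ and the sum in (2.6) is
$$\sum_{i\in O}\varepsilon_iu_{h,i}(\varepsilon)+\sum_{i\notin O}(\varepsilon_i-\varepsilon_i')u_{h,i}(\varepsilon')+\sum_{i\notin O}\varepsilon_i\{u_{h,i}(\varepsilon)-u_{h,i}(\varepsilon')\}.$$
By the law of large numbers and (C.1), with probability tending to one these terms are bounded in absolute value, for all $h$, by
$$\gamma n^{1/2}\|u_h(\varepsilon)\|,\qquad2\gamma n^{1/2}\|u_h(\varepsilon')\|,\qquad2\Lambda\gamma n(E|\varepsilon_1|+1).$$
Also $\|u_h(\varepsilon')\|\le\|u_h(\varepsilon)\|+2\Lambda n^{1/2}$. Therefore $|\Delta(h)|\le C'\gamma\{L(h)+1\}+o(1)$, where $C'$ depends only on $\Lambda$ and $E|\varepsilon_1|$. Since $\gamma$ was arbitrary, (S.3) follows. □

For the two negative statements, let $\bar g_i(\mathbf y)=(n-1)^{-1}\sum_{j\ne i}y_j$. This is an averaging rule. The next lemma perturbs it on a group of coordinates in a way that often lowers its cross-validation score.

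**LEMMA 2.3.** *Let the errors be standard normal. Let $G\subset\{1,\dots,n\}$ have $k\ge C\Lambda$ elements, and put $Q=(\Lambda^2k)^{1/3}$. There is a deleted rule $d$ vanishing outside $G$, possibly drawn at random independently of $\varepsilon$, such that $\bar g+d$ satisfies* (C.1) *and is averaging if $\Lambda<2$. Moreover, with*
$$W=2\langle\varepsilon-\bar g(\varepsilon),d(\varepsilon)\rangle-\|d(\varepsilon)\|^2,$$
*we have $EW_+\ge cQ$ and $E\|d(\varepsilon)\|^4\le CQ^2$.*

**PROOF OF (S.4).** Take $m$ disjoint groups of $k=\lfloor n/m\rfloor$ indices. If $c_0$ is small, Lemma 2.3 provides $d^l$ and $W_l$ for the $l$th group. For $h\subset\{1,\dots,m\}$, let
$$g_h=\bar g+\sum_{l\in h}d^l .$$
Both (C.1) and the averaging property can be checked one coordinate at a time, so these rules inherit them. Also $EL(\emptyset)=1/(n-1)$.

Put $\eta=(\Lambda m/n)^{1/3}$, so that $cn\eta^2\le mQ\le n\eta^2$. Since $nCV(h)=nCV(\emptyset)-\sum_{l\in h}W_l$, (1.4) gives
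$$2n\Delta(h^*)\ge\|\varepsilon\|^2-nCV(\emptyset)+\sum_l(W_l)_+ .$$
The right side has expectation at least $cmQ-2$, and $Q$ is large when $c_0$ is small. Hence

$$E\Delta(h^*)\ge c\eta^2. \tag{2.7}$$

To turn this into a bound on the loss, let $\gamma\ge1$. Apply (S.1) to each rule $\gamma g_h$, with $\delta=1$, with $\gamma\Lambda$ in place of $\Lambda$, and with $t+m$ in place of $t$. For $t\ge1$ we have $t+m\le2tm$, and $m\le n\eta^2$. Thus, with probability at least $1-5e^{-t}$,
$$\Delta(h^*)\le\gamma L(h^*)+Ct\gamma^{-1/3}\eta^2.$$
Integrating over $t$ gives $E\Delta(h^*)\le\gamma EL(h^*)+C\gamma^{-1/3}\eta^2$. Take $\gamma$ to be a large absolute constant. Then (2.7) implies $EL(h^*)\ge c\eta^2$.

On the other hand, $nL(h^*)\le2\|\bar g(\varepsilon)\|^2+2\sum_l\|d^l(\varepsilon)\|^2$, so $EL(h^*)^2\le C\eta^4$. The Paley–Zygmund inequality gives $P\{L(h^*)\ge c\eta^2\}\ge c$. If the $d^l$ are random, this holds on average over them, and so for some realization. □

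**PROOF OF (S.5).** Choose $\alpha<\beta$ in the support such that $(\alpha,\beta)$ has probability zero. We construct averaging rules, one of which recovers from the other responses the side of this gap on which $y_i$ lies. The construction uses the constant weight codes of Graham and Sloane (1980).

Fix $2\le w\le n-2$ and a residue $s$ modulo $n$. Write $\Sigma T$ for the sum of the elements of $T$. Call $T\subset\{1,\dots,n\}\setminus\{i\}$ *$i$-large* if one of the following holds:

- $\#T>w$;
- $\#T=w$ and $\Sigma T\not\equiv s$;
- $\#T=w-1$ and $\Sigma T+i\equiv s$.

Adding an element $j\ne i$ to a set of the third kind gives a set of the second kind. So every superset of an $i$-large set that omits $i$ is $i$-large. Define the averaging rule
$$G_i^{w,s}(\mathbf y)=\max_{T\ i\text{-large}}\ \min_{j\in T}y_j .$$
Then $G_i^{w,s}\ge\beta$ exactly when $\{j\ne i:y_j\ge\beta\}$ is $i$-large.

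Let $D=\{j:y_j\ge\beta\}$. With probability tending to one, the pair $w=\#D$, $s\equiv\Sigma D$ is admissible. For this pair, $D\setminus\{i\}$ is $i$-large exactly when $i\in D$. Thus $G_i^{w,s}\ge\beta$ for $i\in D$, and $G_i^{w,s}\le\alpha$ otherwise.

Moreover, $G_i^{w,s}$ lies between the $(w+2)$th and the $(w-1)$th largest responses. These converge in probability to $\alpha$ and $\beta$, because both points belong to the support. Consequently
$$\max_i|G_i^{w,s}-V(\varepsilon_i)|\to0\quad\text{in probability},\qquad V(x)=\alpha+(\beta-\alpha)1\{x\ge\beta\}.$$
Since $E\varepsilon_1V(\varepsilon_1)>0$, we can fix $0<\theta\le1$ such that
$$\kappa=E\varepsilon_1^2-E\{\varepsilon_1-\theta V(\varepsilon_1)\}^2>0.$$

Let the family consist of $\bar g$ and all the rules $(1-\theta)\bar g+\theta G^{w,s}$. The loss of $\bar g$ tends to zero in probability. By the above and (1.4), $2\Delta(h^*)\ge\kappa-o_P(1)$. Since $\Delta(h^*)^2\le L(h^*)\|\varepsilon\|^2/n$, we obtain $L(h^*)\ge\kappa^2/(4E\varepsilon_1^2)-o_P(1)$. □

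Condition (C.1) covers the following methods. In (i) and (ii), $\phi:R\to[0,\infty)$ is convex, and the unknowns are confined to the interval spanned by $\{y_j:j\ne i\}$. If the minimizer is not unique, $g_i$ is the midpoint of its possible values.

(i) *Local M-estimates.* Let $g_i$ be the $\theta$ minimizing $\sum_{j\ne i}w_{ij}\phi(y_j-\theta)$, for arbitrary weights $w_{ij}\ge0$. This includes nearest neighbor and kernel means, medians, quantiles and Huber estimates. The index $h$ may specify the metric or a subset of the covariates, as well as the number of neighbors.

(ii) *Penalties on differences.* Let $g_i=\theta_i$, where $\theta\in R^n$ minimizes
$$\sum_{j\ne i}\phi(y_j-\theta_j)+\sum_{j,l}\psi_{jl}(\theta_j-\theta_l).$$
The $\psi_{jl}:R\to[0,\infty]$ are convex, lower semicontinuous and finite at zero. This includes total variation and Laplacian smoothing on any graph, and isotonic regression for any partial order.

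(iii) *General convex penalties.* Fit the other $n-1$ responses by least squares, with any proper closed convex penalty on the fitted vector. Let $g_i$ be a fixed convex combination of the fitted values. The fit is nonexpansive in the Euclidean norm, so (C.1) holds with $\Lambda=n^{1/2}$.

The rules (i) and (ii) are averaging, by the lattice argument of Topkis (1978). Any convex $\phi$ satisfies
$$\phi(a\wedge a'-b\wedge b')+\phi(a\vee a'-b\vee b')\le\phi(a-b)+\phi(a'-b').$$
Hence, if $\theta$ and $\theta'$ are minimizers for $\mathbf y\le\mathbf y'$, then $\theta\wedge\theta'$ is a minimizer for $\mathbf y$ and $\theta\vee\theta'$ is one for $\mathbf y'$. Both endpoints of the range of possible values are therefore nondecreasing in $\mathbf y$. Equivariance under shifts is immediate.

Combining (S.1)–(S.5) with (1.5) gives three theorems.

**THEOREM 1.** (a) *Assume* (C.1) *and* (C.2). *If $t\ge1$ and $\{\Lambda(t+\log M)/n\}^{1/3}\le\delta\le1$, then* (1.3) *holds with probability at least $1-5e^{-t}$.*

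(b) *Let $\mathbf f=0$, let the errors be standard normal, and let $M=2^m$ with $m\ge1$, $\Lambda\ge1$ and $\Lambda m\le c_0n$. Some family of $M$ rules satisfying* (C.1) *has $E\min_hL(h)\le2/n$, while $L(h^*)\ge c(\Lambda\log M/n)^{2/3}$ with probability at least $c$. For $\Lambda=1$ the family can be taken to consist of averaging rules.*

**THEOREM 2.** *Let the errors be i.i.d. from a fixed law with mean zero and finite positive variance. Suppose that its support is an interval. Then, for any vectors $\mathbf f$ and any families satisfying* (C.1) *with $\Lambda$ fixed and $\log M=o(n)$,*
$$P\{L(h^*)>(1+\delta)\min_hL(h)+\delta\}\to0\quad\text{for every }\delta>0.$$
*If the support is not an interval, this fails for $\mathbf f=0$ and some families of at most $n^2$ averaging rules.*

**THEOREM 3.** *Assume* (C.2) *and $|\mathbf f|_\infty\le B$. Let the $g_h$ be arbitrary deleted rules with values in $[-B,B]^n$, and write $\omega_h=\omega_{g_h}$. If $r>0$, $t\ge1$ and $t+\log M\le n$, then with probability at least $1-3e^{-t}$, for all $h$,*
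$$L(h^*)\le L(h)+10\sigma\{\omega_{h^*}(r)+\omega_h(r)\}+8B\Big\{r+\frac{\sigma^2(t+\log M)}{nr}\Big\}.$$

Suppose in Theorem 1(a) that $\sigma$ is fixed and $\Lambda\log M=o(n)$. Then $L(h^*)\to0$ in probability whenever $\min_hL(h)$ does. Also $L(h^*)/\min_hL(h)\to1$ in probability whenever $\min_hL(h)$ is of larger order than $(\Lambda\log M/n)^{2/3}$. By part (b), consistency can fail once $\Lambda\log M$ is of order $n$.

For example, let the design be any set of points in a fixed compact metric space, and let $f$ be continuous. Partition the space into $N$ sets of diameter at most $\gamma$. All but $Nk$ design points have their $k$ nearest neighbors within distance $\gamma$. So the deleted $k$ nearest neighbor mean is consistent when $k\to\infty$, $k/n\to0$ and the error variances are bounded. Assume (C.2) with fixed $\sigma$, or the error condition in the first part of Theorem 2. Cross-validation then remains consistent when this mean competes with any $e^{o(n)}$ other averaging rules.

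**REMARK 1.** Li (1984, Remark 1) proposed checking the cross-validated estimate for sensitivity before trusting it. Theorem 3 gives a check of this kind for arbitrary bounded rules. The modulus $\omega_h(r)$ is a function of the data alone, though it may be hard to compute. For fixed $B$ and $\sigma$, the radius may tend to zero at any rate slower than $\log M/n$. Cross-validation can be misled only if a perturbation this small appreciably changes the fit of the selected rule or of the best one.

Our theorems concern the deleted fit. For an estimate $\tilde{\mathbf f}$ refitted to all the data, the observable distance $n^{-1/2}\|\tilde{\mathbf f}-g_{h^*}(\mathbf y)\|$ must be added to $L(h^*)^{1/2}$. This term cannot be dropped in general, because the deleted rule does not determine the weight that $\tilde f_i$ gives to $y_i$.

**REMARK 2.** Lemma 2.1 has a counterpart for random designs and bounded losses. Let $Z_1,\dots,Z_n$ be i.i.d. covariate–response vectors with law $\nu$. Suppose that $\nu$ has a density and that $E|\varphi(Z_1)-E\varphi(Z_1)|\le\kappa E\|\nabla\varphi(Z_1)\|$ for all bounded Lipschitz $\varphi$. Every log-concave density admits such a $\kappa$ (Kannan, Lovász and Simonovits, 1995).

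Let $\ell(z;D)\in[0,1]$ be the loss at $z$ of a procedure trained on $D$. Suppose it changes by at most $\Lambda r$ when $z$ and all points of $D$ move by at most $r$. With $D_{-i}$ the sample without $Z_i$, put
$$F_i=\ell(Z_i;D_{-i})-\int\ell(z;D_{-i})\,d\nu(z).$$
Then $|EF_i\psi|\le\kappa E\|\nabla_i\psi\|$ for bounded Lipschitz functions $\psi$ of the sample. The proof of Lemma 2.1 therefore applies to $F=\sum F_i$, with $\kappa$ in place of $\sigma^2a$ and with the distance $\max_i\|z_i-z_i'\|$. Since $F$ is $2n\Lambda$-Lipschitz, the choice $r=x/(4\Lambda)$ gives
$$P\{|F|/n\ge x\}\le2\exp\{-nx^2/(8\kappa\Lambda)\}.$$

**REMARK 3.** Theorem 1(b) describes the worst case for cross-validation. Particular families may have smaller remainders. We do not know whether another selection method can improve the exponent $2/3$ over all averaging families.

## APPENDIX

By (C.2) and Fubini's theorem, every bounded Lipschitz $\varphi:R\to R$ satisfies

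$$|E\varepsilon_i\varphi(\varepsilon_i)|=\Big|\int\varphi'(x)\int_x^\infty zp_i(z)\,dz\,dx\Big|\le\sigma^2E|\varphi'(\varepsilon_i)|. \tag{A.1}$$

The inner integral is nonnegative because $E\varepsilon_i=0$.

**PROOF OF LEMMA 2.1.** We combine a Stein identity, as used for concentration by Chatterjee (2007), with the growth of neighborhoods familiar from isoperimetry (Bobkov and Houdré, 1997).

Let $A$ be the set of centers of open cubes of radius $r$ on which $F\ge x$. It is closed, and we may assume it is nonempty. Let $\rho(\mathbf z)$ be the distance from $\mathbf z$ to $A$ in the maximum norm. Then $F\ge x$ wherever $\rho<r$. Put
$$\theta=x/(\sigma^2a),\qquad\psi=(e^{\theta(r-\rho)}-1)_+ .$$
The function $\psi$ is bounded and Lipschitz, so it is differentiable almost everywhere. Where $\rho=0$ or $\rho\ge r$ it has an extremum, and its gradient vanishes if it exists. Since $\rho$ is 1-Lipschitz for the maximum norm, $\sum_i|\partial_i\rho|\le1$ almost everywhere. Hence, almost everywhere,
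$$\sum_i|\partial_i\psi|\le\theta(\psi+1)1\{0<\rho<r\}.$$

Because $v_i$ does not depend on $\varepsilon_i$, we may apply (A.1) to each term of $F\psi$, conditionally on the other errors. With all functions evaluated at $\varepsilon$,
$$xE\psi\le EF\psi\le\sigma^2a\sum_iE|\partial_i\psi|\le xE\big[(\psi+1)1\{0<\rho<r\}\big].$$
Dividing by $x$ and cancelling $E[\psi1\{0<\rho<r\}]$ leaves
$$(e^{\theta r}-1)P\{\varepsilon\in A\}\le P\{0<\rho<r\}\le1-P\{\varepsilon\in A\}.$$
Thus $P\{\varepsilon\in A\}\le e^{-\theta r}$. □

**PROOF OF LEMMA 2.2.** For $\theta>0$, apply (A.1) to $\varphi(x)=e^{\theta(x\wedge K)}$. This shows that $q(\theta)=Ee^{\theta(\varepsilon_i\wedge K)}$ satisfies $q'(\theta)\le\sigma^2\theta q(\theta)$. Let $K\to\infty$, and argue likewise for $-\varepsilon_i$. We get $Ee^{\theta\varepsilon_i}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$. Averaging over a normal $\theta$ gives $Ee^{\varepsilon_i^2/(4\sigma^2)}\le2^{1/2}$.

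There are at most $(en/N)^N\le\exp\{2(nN)^{1/2}\}$ sets of size $N$. By Markov's inequality, the probability that the lemma fails is at most
$$\sum_{N=1}^n2^{N/2}\exp\{-2(nN)^{1/2}-t\}\le e^{-t}.\qquad\square$$

**PROOF OF LEMMA 2.3.** Let $A\ge3$ be an absolute constant to be chosen, and let $w=\lceil AQ\rceil$. Below, $c$ and $C$ do not depend on $A$, and $k/\Lambda$ is taken large in terms of $A$. All rules are evaluated at $\varepsilon$, and $F=\langle\varepsilon,d\rangle$. We shall construct $d$ with

$$Ed_i^8\le C(\Lambda/w)^8,\qquad E|F|\ge cQA^{-3/2}. \tag{A.2}$$

These bounds suffice. Since $\Lambda^2k=Q^3$, the first gives

$$(E\|d\|^8)^{1/4}\le Ck\Lambda^2/w^2\le CQA^{-2}. \tag{A.3}$$

Also $EF=0$, and $E|\langle\bar g,d\rangle|\le(2E\|d\|^2)^{1/2}\le1+E\|d\|^2$. Hence
$$EW_+\ge E|F|-3E\|d\|^2-2\ge Q(cA^{-3/2}-CA^{-2})-2.$$
Choosing first $A$ and then $k/\Lambda$ large proves the lemma.

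We shall use the bounds $1-x\le P\{|\varepsilon_1|>x\}\le e^{-x/2}$ for $x\ge0$. They show that the minimum $Z$ of $w-1$ independent copies of $|\varepsilon_1|$ has $EZ\ge1/w$ and $EZ^8\le Cw^{-8}$.

*The case $\Lambda\ge2$.* We use a Lipschitz form of the parity counterexample to cross-validation (cf. Kearns and Ron, 1999). It is the min-sum rule of coding theory (Wiberg, 1996). Since $Q/k=(\Lambda/k)^{2/3}$, we may assume $w\le k$. Take $\lfloor k/w\rfloor$ disjoint blocks of size $w$ in $G$. For $i$ in a block $T$, put
$$d_i(\mathbf y)=\frac\Lambda2\Big(\prod_{j\in T\setminus\{i\}}\operatorname{sgn}y_j\Big)\min_{j\in T\setminus\{i\}}|y_j|,$$
and put $d_i=0$ otherwise. This function is continuous, and piecewise equal to $\pm\Lambda/2$ times one coordinate. So $\bar g+d$ satisfies (C.1). The first bound in (A.2) follows from the bound on $EZ^8$.

The contribution of $T$ to $F$ is $\xi_TV_T$, where
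$$\xi_T=\prod_{j\in T}\operatorname{sgn}\varepsilon_j,\qquad V_T=\frac\Lambda2\sum_{i\in T}|\varepsilon_i|\min_{j\in T\setminus\{i\}}|\varepsilon_j|.$$
The $\xi_T$ are independent fair signs, independent of the $V_T$, and $EV_T\ge c\Lambda$. The inequalities of Jensen and Khintchine give $E|F|\ge c\Lambda(k/w)^{1/2}\ge cQA^{-1/2}$.

*The case $\Lambda<2$.* We adapt the random monotone functions of Talagrand (1996). Now $Q$ is of order $k^{1/3}$, so $w^2/k$ may be assumed as small as we like. Form a collection $\mathcal T$ by including each $w$-element subset of $G$ independently with probability
$$q=\frac{2^{w-1}}{24}\binom{k-1}{w-1}^{-1}\le1 .$$
For $i\in G$, define
$$s_i(\mathbf y)=\max_{T\in\mathcal T,\ T\ni i}\ \min_{j\in T\setminus\{i\}}y_j,\qquad d_i=(s_i-\bar g_i)_+,$$
where an empty maximum is $-\infty$. Then $\bar g_i+d_i=\max(\bar g_i,s_i)$, so $\bar g+d$ is averaging. A union bound gives $P\{s_i>x\}\le P\{Z>x\}$ for $x\ge0$. Also $E\bar g_i^8\le Cn^{-4}\le Cw^{-8}$. This proves the first bound in (A.2).

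Apply (S.1) to the $k$ coordinates in $G$, conditionally on everything else, with Lipschitz constant $2$ and $\delta=1$. Integrating its tail bound and using (A.3), we get

$$EF^4\le CQ^4. \tag{A.4}$$

To bound $EF^2$ from below, we use the second-order Stein formula (Bellec and Zhang, 2021). For a standard normal vector $\varepsilon$ and a Lipschitz map $d$, it states that
$$E\{\langle\varepsilon,d\rangle-\operatorname{div}d\}^2=E\|d\|^2+\sum_{i,j}E\,\partial_jd_i\,\partial_id_j.$$
We apply it given $\mathcal T$; here $\operatorname{div}d=0$. Write $i\to j$ if $\varepsilon_j=s_i>\bar g_i$. Almost surely, for distinct $i,j\in G$,
$$\partial_jd_i=1\{i\to j\}-(n-1)^{-1}1\{s_i>\bar g_i\},$$
and each $i$ points to at most one $j$. Let $N$ be the number of ordered pairs with $i\to j$ and $j\to i$. Then

$$EF^2\ge EN-2k/(n-1)\ge EN-4. \tag{A.5}$$

Fix a $w$-element set $T\subset G$ and distinct $i,j\in T$. Consider the event that $T\in\mathcal T$, that $\varepsilon_i,\varepsilon_j\in(1/w,2/w)$, and that the other errors in $T$ exceed $2/w$. Its probability is at least $cqw^{-2}2^{-w}$.

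Given this event, consider the other sets $T'\in\mathcal T$ that contain $i$ and have only positive errors. Their expected number is at most
$$q\sum_{T'\ni i}2^{-(w-1)}2^{\#(T\cap T')-1}\le\frac1{24}\Big(1+\frac{w-1}{k-1}\Big)^{w-1}\le\frac e{24}<\frac18 .$$
For the first inequality, $2^{\#(T\cap T')-1}$ counts the subsets of $T\setminus\{i\}$ contained in $T'$. A uniformly chosen $T'\ni i$ contains a given such subset of size $l$ with probability at most $\{(w-1)/(k-1)\}^l$.

The conditional mean of $|\bar g_i|$ is at most $C(w/n+n^{-1/2})$. Since $w^2/n$ is small, $\bar g_i\ge1/w$ has conditional probability at most $1/8$. The same two bounds hold for $j$.

Thus, with conditional probability at least $1/2$, both $\bar g_i$ and $\bar g_j$ are below $1/w$, and $T$ is the only member of $\mathcal T$ containing $i$ or $j$ whose errors are all positive. In that case $i\to j$ and $j\to i$. For a fixed pair $(i,j)$, these events are disjoint for different $T$. Therefore
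$$EN\ge\binom kw w(w-1)\cdot cqw^{-2}2^{-w}\ge ck/w\ge cQ^2/A.$$
For large $k$, (A.5) now gives $EF^2\ge cQ^2/A$. By Hölder's inequality and (A.4),
$$E|F|\ge(EF^2)^{3/2}(EF^4)^{-1/2}\ge cQA^{-3/2}.$$
This establishes (A.2). □
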